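# Incentives for Federated Learning from One Label: a Peer Auditing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer who buys models from self-interested agents needs a way to tell good models from bad ones. Testing accuracy to within $\varepsilon$ takes about $\varepsilon^{-2}$ trusted labels, while scoring agents only against each other admits equilibria in which nobody works. This paper shows that one noisy trusted label is enough, at almost no extra cost. We give a prior-free mechanism with nonnegative payments totaling $3m/\delta+\tilde O(1/(\delta\varepsilon^2))$. Take any prior, any Bayesian Nash Equilibrium and any learning algorithm that uses $m$ labels. With probability $1-\delta$, the elicited hypothesis is at most $\varepsilon$ less accurate than that algorithm's output. Agents may choose their effort adaptively, exploit the features, and coordinate on cheap signals. In particular, a class of VC dimension $d$ can be learned agnostically with budget $\tilde O(d/\varepsilon^2)$ at constant confidence, which is the cost of the data up to logarithms. The main tool is a ladder of zero-sum audits that amplifies the bias of a single label at the statistically optimal rate. The mechanism needs agents who can annotate given points. Without this ability, we show that a budget of $\Omega(d/\varepsilon^3)$ is necessary for any number of agents.

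## 1 Introduction

Federated learning leaves data collection and training to its participants. Both are costly, and the designer observes neither. Liu and Wei [1] proposed paying participants through scores on their submitted hypotheses, computed from trusted labels or from the predictions of peers. They showed that Correlated Agreement rewards accuracy under restrictive conditions and asked for more general ones. They also suggested combining labeled data with peer assessment.

Each source of verification has a weakness once effort is costly. Peers can agree on any fixed function of the features without learning anything. A few trusted labels give incentives that point the right way but are weak. For example, suppose the designer's label is a coin with bias $\pm\varepsilon$. Knowing the sign raises an agent's expected payment by only an $O(\varepsilon)$ fraction of the budget, and finding the sign takes $\varepsilon^{-2}$ labels. Direct scoring therefore needs a budget of order $\varepsilon^{-3}$.

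We ask: *can peers turn one noisy label into a full test set, in every equilibrium, for about the price of that test set?* We study two settings.

**With local examples.** Agents can buy independent examples from the data distribution. We elicit the mean of any bounded statistic to within $\varepsilon$ with budget $\tilde O(\varepsilon^{-2})$ (Theorem 1). Each agent sends one of at most three messages.

**With annotations.** Agents can also buy a fresh noisy label for a given point. With budget $\tilde O(n)$, we construct a score that estimates the accuracy of all hypotheses in a class as well as $n$ trusted labels would, up to logarithms (Theorem 2). A contest under this score gives our main result (Theorem 3). It needs no assumption on the class balance, the noise or the correlation between classifiers.

Section 5 shows that the label, the peers and the annotations are each necessary. All proofs are in the Appendix.

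### 1.1 Related works

**Information elicitation.** Correlated Agreement [2, 3] and its federated versions [1, 4] are analyzed for agents who already hold their predictions and may relabel them. Surrogate scoring rules [5] recover true scores from conditionally independent peers with homogeneous error rates across tasks.

Gao, Wright and Leyton-Brown [6] showed that when agents share cheap signals, a large family of peer prediction mechanisms needs more spot checks than direct scoring does. We allow such signals, and find that other uses of peers save a polynomial factor in the budget.

The closest work is that of de Alfaro et al. [7], who introduced hierarchies in which a constant amount of supervision disciplines a large crowd in every equilibrium. Their workers choose an error probability or a variance according to an effort function, and the hierarchy keeps the incentive from weakening. We borrow the hierarchy. Ours has to strengthen the signal at each level, against agents who can introduce arbitrary systematic errors.

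**Delegated learning.** Saig et al. [8] and Ananthakrishnan et al. [9] design contracts that evaluate an agent on the designer's test set. Goldwasser et al. [10] study interactive verification of learning. Canetti, Linder and Wagaman [11] compare two models with one ground-truth query and two provers, one of whom is honest. Their protocols settle a dispute by looking up the true value of the target function. In our setting nobody is assumed honest, and a noisy label cannot settle a dispute.

**Techniques.** Our audit is the generator–discriminator game of [12], which was connected to elicitation in [13]. Drawing pairs of coins until they agree is a classical Bernoulli factory in the style of [14, 15]. The final score is a multilevel Monte Carlo estimator [16], and our hardest instance is the parity class familiar from statistical queries [17]. The new step is to enforce a Bernoulli factory in equilibrium, with so little loss in cost and accuracy that it can be iterated.

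## 2 Formulation

Features lie in a finite set $\mathcal X$ and labels in $[L]$. None of our upper bounds depends on $|\mathcal X|$ or $L$. A state $\omega$ is drawn from an arbitrary prior. It determines a distribution $\mathcal D_\omega$ of $(X,Y)$, with label distribution $\eta_\omega(\cdot\mid x)$ at each $x$. A hypothesis $f:\mathcal X\to[L]$ has accuracy
$$\mathrm{acc}(f)=\mathbb P_{\mathcal D_\omega}(f(X)=Y).$$

**Agents.** Agents learn about $\omega$ by running *experiments* from a common finite menu. Each experiment has a positive list price and finitely many outcomes. Given $\omega$, all runs are independent. Two kinds of experiment have price at most $1$:

- An *example* is a draw from $\mathcal D_\omega$. Section 3 uses these.
- An *annotation* of $x$ is a draw from $\eta_\omega(\cdot\mid x)$. Section 4 uses these.

The rest of the menu is arbitrary. It may contain very cheap experiments that show every agent the same part of $\omega$. A free public signal is also covered, by conditioning the prior on it.

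A *procedure* is a randomized algorithm that takes an input, runs experiments adaptively, and halts almost surely. Its *price* is the expected total list price of the experiments it runs. Agent $i$ may use any procedure as a strategy. His utility is his expected payment minus $\theta_i$ times its price, where $\theta_i\in(0,1]$. The agents know the prior, the menu and the $\theta_i$, and do not communicate. Section 4.3 allows private costs.

**The designer.** The designer knows neither the prior, nor the rest of the menu, nor the $\theta_i$. She privately holds $N$ labeled examples and some unlabeled points, all drawn independently from $\mathcal D_\omega$. Outside Section 5, $N=1$.

A *mechanism* exchanges finitely many private messages, from finite sets, with finitely many agents. It then produces an output and makes nonnegative payments. Its *budget* is the largest possible total payment.

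"Equilibrium" means Bayesian Nash Equilibrium, and probabilities include the draw of $\omega$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(1/(\varepsilon\delta))$. Throughout, $\varepsilon,\delta\in(0,1/2]$.

### 2.1 Peer audits

An *audit with stake $B$* involves two new agents, a producer and an auditor. Each receives a task, and they report simultaneously. From their reports and earlier data, the designer computes $G\in[-1,1]$. She pays $B(1-G)$ to the producer and $B(1+G)$ to the auditor. The auditor may always *pass*, which makes $G=0$. All payments are made at the end of the mechanism.

**Lemma 1.** *Fix an equilibrium. Suppose the producer has a procedure of price at most $c$ that gives $\mathbb E G=0$ against every strategy of the auditor. Then:*

1. *The producer's equilibrium strategy has price at most $c$.*
2. *Against that strategy, every auditor procedure of price at most $c'$ has $\mathbb E G\le(c+c')/B$.*

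Part 1 is what makes audits composable. We never determine what an equilibrium producer does. We know that it is cheap, so other agents can imitate it.

## 3 Elicitation with local examples

We use a setting that also serves Section 4. The designer has a *context* $z$, which she shows to the agents, and an observation $V\in[-1,1]$, which she hides. Given $(\omega,z)$, an agent can draw an independent copy of $V$ at price at most $1$. The target is
$$p=\mathbb E[V\mid\omega,z].$$
For instance, $V$ may be any bounded statistic of the designer's labeled example.

### 3.1 A warm-up case: comparing a mean with a threshold

Let $q\in[-1,1]$ be a threshold that is independent of $V$ given $(\omega,z)$. We want the sign of $p-q$.

Suppose we draw pairs of signs with small mean $a$ until the two agree. The common sign has mean $2a/(1+a^2)\approx2a$, and we use at most four signs on average. Twice the bias for four times the cost is the optimal statistical rate. The following mechanism makes each level of agents do this to the previous level.

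> **Algorithm 1: Audit ladder** (stake $B\ge2$, width $K=\lceil8\ln B\rceil$, height $T\le K-2$)
>
> 1. Privately round $(V-q)/2$ to a random sign $R_*$ with that mean.
> 2. Each level $t=0,\dots,T$ has $K$ audits. Every agent receives $(z,q)$. Producers report $R\in\{\pm1\}$ and auditors report $b\in\{-1,0,1\}$.
> 3. Choose a hidden reference pair $(R',R'')$ for each audit. At level $0$, both equal $R_*$. At level $t\ge1$, they are the reports of two distinct, uniformly random producers of level $t-1$.
> 4. Settle the audit with $G=bU$, where $U=\mathbf 1(R'=R'')\,(R-R')/2$.
> 5. Output the majority of the producers' reports at level $T$, with ties going to $+1$.

**Lemma 2.** *In every equilibrium,*
$$\mathbb P\big(|p-q|\ge2^{1-T}\text{ and the output is not }\operatorname{sign}(p-q)\big)\le C(T+1)^24^T/B.$$
*Some procedure with input $(z,q)$ and price at most $3K4^T$ reproduces the law of the output given $(\omega,z,q)$.*

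### 3.2 Eliciting a mean

We now run a binary search with new agents at each stage. Put $r_j=2^{-j/2}$ and $q_0=0$. At stage $j=0,\dots,J-1$, run Algorithm 1 with threshold $q_j$ and height $T_j=\lceil j/2\rceil+3$. If it outputs $s$, set
$$q_{j+1}=q_j+s\,(r_j-r_{j+1}).$$

**Theorem 1.** *Let $J\ge1$, $B\ge2^J$ and $\ell=\log_2B$. The search uses $O(\ell^3)$ agents and has budget $O(\ell^3B)$. In every equilibrium and for every $j\le J$,*
$$\mathbb P(|q_j-p|>r_j)\le C\ell^22^j/B.$$
*Some procedure with input $z$ and price at most $C\ell2^j$ reproduces the law of $q_j$ given $(\omega,z)$.*

A mean can therefore be elicited to within $\varepsilon$, with probability $1-\delta$, on a budget of $\tilde O(1/(\delta\varepsilon^2))$.

**Reusing the example.** The observation $V$ affects only payments. So the same hidden example can support any number of adaptively chosen statistics, such as coordinates of successive gradients. Each has the budget and guarantee above, with the chosen statistic as its context.

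## 4 Elicitation with annotations

Theorem 1 can evaluate a submitted hypothesis, but only on average over equilibrium play. If the evaluators expect worthless submissions, they need not notice a learner who deviates to a good one. To create an incentive to train, we need a score that is also accurate for hypotheses nobody was expected to submit.

### 4.1 A score for every hypothesis

We first remove the dependence on $L$. Attach an independent uniform $\sigma\in\{\pm1\}^L$ to each point $x$, and write $z=(x,\sigma)$. Define
$$p(z)=\sum_y\sigma_y\,\eta_\omega(y\mid x),\qquad\phi_f(z)=\sigma_{f(x)}.$$
An annotation $y$ of $x$ gives a sign $\sigma_y$ with mean $p(z)$. Since $\mathbb E[\sigma_y\sigma_{y'}]=\mathbf 1(y=y')$,
$$\mathbb E[\phi_f(z)p(z)\mid\omega]=\mathrm{acc}(f).\tag{1}$$

Let $n=2^J$ and $n_j=n/2^j$. The designer takes points $z_1,\dots,z_n$, of which only the first has a trusted label. For each $j$, she will estimate $p$ at $n_j$ points to precision $O(r_j)$. Each of these jobs is worth about $n_j/r_j^2=n$ annotations.

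> **Algorithm 2: One-label score** (stake $B\ge n$)
>
> 1. Run the search of Theorem 1 with context $z_1$, where $V$ is the sign given by the trusted label. This yields $q_0,\dots,q_J$. Let $Q_j$ be the finite set of possible values of $q_j$.
> 2. For each $j=0,\dots,J$, run the following *chain*.
>    - Shuffle $z_1,\dots,z_{n_j}$ by a fresh uniform permutation. Cut the list into consecutive blocks of length $2^h$, and let $Z_h$ be the block containing the labeled point. Put $u^0=q_j$ and $k_j=\lceil2^{j+1}\ln(2B)\rceil$.
>    - For $h=1,\dots,J-j$, run an audit. The producer receives $Z_h$ and reports $u^h\in Q_j^{2^h}$. The auditor receives $Z_{h-1}$. He passes or reports a vector $v\in[-1,1]^{2^{h-1}}$ of multiples of $1/k_j$. In the latter case,
>    $$G=\mathbf 1\big(\|u^h|_{Z_{h-1}}-v\|_\infty>2r_j\big)-\mathbf 1\big(\|u^{h-1}-v\|_\infty>2r_j\big).$$
>    - Let $u_j(i)$ be the entry of $u^{J-j}$ that corresponds to $z_i$.
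> 3. With $u_{-1}=0$, output the score
> $$S(f)=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}\phi_f(z_i)\big(u_j(i)-u_{j-1}(i)\big).$$

**Theorem 2.** *Let $n=2^J\ge2$ and $B=C(n/\delta)\log^3(n/\delta)$, with $C$ large enough. Algorithm 2 uses one label and $O(\log^3(n/\delta))$ agents, and has budget $O((n/\delta)\log^6(n/\delta))$.*

*Let $\mathcal F$ be a set of hypotheses with at most $\Pi$ distinct restrictions to any $n$ points. It may be random and depend on $\omega$, provided it is independent of the run of Algorithm 2 given $\omega$. For every prior and every equilibrium, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|S(f)-\mathrm{acc}(f)|\le CJ\sqrt{\frac{\ln(\Pi J/\delta)}{n}}.$$

### 4.2 Eliciting a hypothesis that competes with every learning algorithm

The *one-label contest* invites $k=\lceil3/\delta\rceil$ further agents, called learners, to submit one hypothesis each. They see nothing of Algorithm 2. They may hold private data, provided it is independent of the run of Algorithm 2 given $\omega$.

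The designer runs Algorithm 2 with failure probability $\delta/3$. She takes $n=\tilde O(\varepsilon^{-2})$ large enough that the error bound for $\Pi=k+1$ is at most $\varepsilon/2$. She outputs a submission $\hat f$ with the highest score and pays its author $3m/\delta$.

**Theorem 3 (Main result).** *For every $m\ge1$, the one-label contest uses one labeled example and $\tilde O(\varepsilon^{-2})$ unlabeled points, and has budget*
$$\frac{3m}{\delta}+\tilde O\Big(\frac1{\delta\varepsilon^2}\Big).$$
*For every prior, it has an equilibrium. In every equilibrium, and for every learning procedure $A$ of price at most $m$,*
$$\mathbb P\big(\mathrm{acc}(\hat f)\ge\mathrm{acc}(f_A)-\varepsilon\big)\ge1-\delta,$$
*where $f_A$ is the output of an independent run of $A$ in the same state.*

The designer need not know the hypothesis class, loss or training method of $A$, and $A$ may be tailored to the prior. For a binary class of VC dimension $d$, let $A$ be empirical risk minimization. At constant confidence, this gives agnostic learning with budget $O(d/\varepsilon^2)+\tilde O(1/\varepsilon^2)$.

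The guarantee concerns the accuracy of the elicited hypothesis. Unlike the notion of truthfulness in [1], it lets an agent improve the hypothesis he started with.

### 4.3 Robust elicitation

Suppose now that costs are private. Each agent draws a type from a finite set, independently of everything else. The type sets his cost for each experiment anywhere between $1/\kappa$ and $1$ times its list price. Other agents know only the distribution of his type.

**Theorem 4.** *Fix $\kappa\ge1$ and $\xi>0$. With private costs, a variant of Algorithm 2 has the accuracy guarantee of Theorem 2 with budget $O_{\kappa,\xi}((n/\delta)^{1+\xi})$. Consequently, the guarantee of Theorem 3 is achievable with budget $3m/\delta+O_{\kappa,\xi}((\delta\varepsilon^2)^{-1-\xi})$.*

## 5 Limits of elicitation

Agents can always buy nothing, so their total expected cost in an equilibrium is at most the budget. Every sample complexity lower bound is thus also a budget lower bound. The next theorem addresses the remaining features of Theorem 3.

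Say that an equilibrium *succeeds* if, with probability at least $1-\delta$, the output is within $\varepsilon$ of the best possible accuracy. Borrowing a term from [6], call a mechanism *peer-insensitive* if each agent's tasks and payment depend only on his own reports and the designer's data and coins.

**Theorem 5.** *Let $\gamma=3\varepsilon\le1/4$ and $\delta\le1/8$, and let all prices and all $\theta_i$ equal $1$. Each statement below holds on some binary instance, even if the designer knows the prior. In (a)–(c), $\mathcal X$ is a single point.*

*(a) If $N=0$, every mechanism has an equilibrium that does not succeed.*

*(b) If $N\le1/(12\gamma^2)$, a mechanism with a successful equilibrium has budget at least $1/(48\delta\gamma^2)$.*

*(c) If $1\le N\le1/(12\gamma^2)$, a peer-insensitive mechanism with a successful equilibrium has budget at least $1/(8\gamma^3\sqrt N)$.*

*(d) Suppose agents can buy only examples. Let $1\le N\le1/(4\gamma)$ and let $d\ge36\ln(1/\gamma)$ be an integer. Every mechanism with budget at most $d/(16\gamma^3N)$ has an equilibrium that does not succeed, although the Bayes classifier lies in a known class of $2^d$ hypotheses.*

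Parts (a) and (c) are elementary baselines. By (c), direct scoring needs nearly $\varepsilon^{-2}$ trusted labels to match the budget that we reach with one. By (b), the second term of our budget is optimal up to logarithms. By (d), without annotations the budget must grow by a factor of order $1/\varepsilon$, however many agents take part.

## 6 Concluding remarks

When agents can annotate, one trusted label lets the designer buy an accurate hypothesis at nearly the cost of the data, in every equilibrium and without knowing the prior. The result assumes risk-neutral agents with a common prior. It also assumes that producers and auditors do not communicate and obtain their private information from a common menu. We have not optimized the logarithms or studied how agents would find an equilibrium. We leave open whether the same budget can withstand coalitions, and whether private costs allow a polylogarithmic overhead.

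## Appendix

### Proof for Lemma 1

Let $g$ be the equilibrium value of $\mathbb EG$. Let $C_P$ and $C_A$ be the expected costs of the producer and the auditor.

The auditor could pass, so $Bg\ge C_A\ge0$. The producer could use the assumed procedure, so $Bg+C_P\le\theta_Pc$. Hence $C_P\le\theta_Pc$, which is part 1, and $Bg\le c$.

Any auditor procedure of price at most $c'$ satisfies $B\,\mathbb EG-c'\le Bg-C_A\le c$. This is part 2. ∎

### Proof for Lemma 2

Write $F=(\omega,z,q)$, and let $\|\cdot\|$ be the $L^2$ norm over $F$. Given $F$, the sign $R_*$ and all reports in the ladder are independent.

Let $a_{t,i}$ be the conditional mean, given $F$, of the report of producer $i$ at level $t$. Put
$$\bar a_t=\frac1K\sum_ia_{t,i},\qquad v_t=\frac1K\sum_i(a_{t,i}-\bar a_t)^2\le1.$$
For a reference pair at level $t$, define
$$w_t=\mathbb P(R'=R''\mid F),\qquad g_t=\mathbb E[R'\mid R'=R'',F].$$
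Then $w_0=1$ and $g_0=(p-q)/2$.

The average of $a_{t,i}a_{t,i'}$ over $i\ne i'$ is $\bar a_t^2-v_t/(K-1)$. Also $\mathbf 1(R'=R'')R'=(R'+R'')/2$. Therefore
$$w_{t+1}=\frac12\Big(1+\bar a_t^2-\frac{v_t}{K-1}\Big)\ge\frac{K-2}{2(K-1)}\ge\frac13,\qquad g_{t+1}=\frac{\bar a_t}{w_{t+1}}.\tag{2}$$
A producer at level $t$ whose report has conditional mean $a$ satisfies
$$\mathbb E[U\mid F]=w_t(a-g_t)/2.\tag{3}$$

**Step 1: equilibrium strategies are cheap.** Let
$$c_t=\Big(\frac{4(K-1)}{K-2}\Big)^t.$$
Since $t\le K-2$, we have $c_t\le3\cdot4^t$.

We show by induction that a producer at level $t$ can achieve conditional mean $g_t$ at price at most $c_t$. The auditor's report is independent of $U$ given $F$, so by (3) this gives $\mathbb EG=0$ against every auditor. Lemma 1 then bounds the price of the producer's equilibrium strategy by $c_t$.

At level $0$, the producer draws a copy of $V$ and rounds it as the designer does.

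At level $t+1$, he picks two distinct random producers of level $t$ and runs their equilibrium strategies with fresh experiments. He repeats this, with a new pair each time, until the two outputs agree. He then reports the common sign, which has conditional mean $g_{t+1}$.

Let $\bar c_t(F)$ be the average conditional price of the level-$t$ strategies, so that $\mathbb E\bar c_t(F)\le c_t$. By Wald's identity, the new procedure has conditional price $2\bar c_t(F)/w_{t+1}$. By (2), its price is at most $c_{t+1}$.

**Step 2: equilibrium strategies are accurate.** The auditor of producer $i$ at level $t$ can simulate that producer and one reference pair. This gives a conditionally independent copy of $U$ at price at most $2c_t$. If he reports this copy as $b$, then by (2) and (3),
$$\mathbb EG=\mathbb E\big[\mathbb E[U\mid F]^2\big]\ge\|a_{t,i}-g_t\|^2/36.$$
Lemma 1 bounds the left side by $3c_t/B$. Hence
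$$\|a_{t,i}-g_t\|\le\lambda_t:=18\cdot2^t/\sqrt B.$$
It follows that $\|\bar a_t-g_t\|\le\lambda_t$. Since $v_t\le\frac1K\sum_i(a_{t,i}-g_t)^2$, we also have $\|\sqrt{v_t}\|\le\lambda_t$.

**Step 3: accumulating the errors.** The map $\psi(a)=2a/(1+a^2)$ is $2$-Lipschitz. Put $\alpha_0=g_0$ and $\alpha_{t+1}=\psi(\alpha_t)$. By (2) and $|g_{t+1}|\le1$,
$$|g_{t+1}-\psi(\bar a_t)|=\frac{|g_{t+1}|\,v_t}{(K-1)(1+\bar a_t^2)}\le\frac{\sqrt{v_t}}3.$$
Thus $d_t=\|\bar a_t-\alpha_t\|$ satisfies $d_0\le\lambda_0$ and
$$d_{t+1}\le\lambda_{t+1}+\lambda_t/3+2d_t.$$
This gives $d_T\le21(T+1)2^T/\sqrt B$.

**Step 4: the output.** Since $\psi(\tanh x)=\tanh2x$, the condition $|p-q|\ge2^{1-T}$ implies $|\alpha_T|\ge\tanh1>3/4$. Moreover, $\alpha_T$ has the sign of $p-q$.

By Markov's inequality, $|\bar a_T-\alpha_T|\le1/4$ except with probability $16d_T^2$. For any $F$ where both conditions hold, $\bar a_T$ has the right sign and $|\bar a_T|\ge1/2$. Hoeffding's inequality then bounds the conditional probability of a wrong majority by $e^{-K/8}\le1/B$. This proves the error bound.

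To reproduce the output, run the $K$ equilibrium strategies of level $T$. The price is at most $Kc_T\le3K4^T$. ∎

### Proof for Theorem 1

The step sizes sum to less than $1$, so $|q_j|\le1$. The condition $B\ge2^J$ gives $T_j\le K-2$. No task reveals $V$, so $q_j$ is independent of $V$ given $(\omega,z)$. Lemma 2 therefore applies at every stage, with $2^{1-T_j}\le r_j/4$ and $4^{T_j}\le128\cdot2^j$.

We have $|p-q_0|\le r_0$. Suppose $|p-q_j|\le r_j$.

- If stage $j$ outputs the right sign, then $|p-q_{j+1}|\le\max(r_{j+1},\,r_j-r_{j+1})=r_{j+1}$.
- If $|p-q_j|<r_j/4$, then either output gives $|p-q_{j+1}|\le r_j/4+r_j-r_{j+1}\le r_{j+1}$.

So $|p-q_j|>r_j$ requires the bad event of Lemma 2 at some stage $i<j$. These events have total probability at most $\sum_{i<j}C\ell^22^i/B\le C\ell^22^j/B$.

To reproduce $q_j$, run the procedures from Lemma 2 one after another. By induction, each simulated threshold has the same joint law with $(\omega,z)$ as the real one. The price bounds of Lemma 2 thus apply, and they sum to at most $C\ell2^j$.

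There are $J\le\ell$ stages with $O(\ell^2)$ audits each, and every audit pays $2B$ in total. ∎

### Proof for Theorem 2

Write $\ell=\log_2B$ and $e_j(i)=u_j(i)-p(z_i)$.

**Step 1: prices along a chain.** Fix $j$. Given $\omega$, the shuffled list is i.i.d. and independent of the shuffling permutation. So each $Z_h$ is an i.i.d. list. The half of $Z_h$ that forms $Z_{h-1}$ is uniformly random and independent of $(\omega,Z_h,u^h)$.

Let $c=C\ell2^j$ be the price bound from Theorem 1. We claim that the law of $u^h$ given $(\omega,Z_h)$ can be produced at price at most $2^hc$. For $h=0$, this is Theorem 1.

For $h\ge1$, the producer can run the procedure for $h-1$ on both halves of $Z_h$, at price at most $2^hc$. Given $(\omega,Z_{h-1})$, the vectors $u^h|_{Z_{h-1}}$ and $u^{h-1}$ then have the same law, and both are independent of the auditor's report. Hence $\mathbb EG=0$ against every auditor. Lemma 1 proves the claim.

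**Step 2: every entry is accurate.** For a list $Z$, form a vector $v$ by averaging the signs of $k_j$ fresh annotations at each point. Each entry of $v$ is within $r_j$ of its mean except with probability $2e^{-k_jr_j^2/2}\le1/B$. Define
$$\Gamma(u,Z)=\mathbb P\big(\|u-v\|_\infty>2r_j\mid\omega,u,Z\big),\qquad\beta_h=\mathbb E\,\Gamma(u^h,Z_h).$$
By Theorem 1, $\beta_0\le C\ell^22^j/B$.

The auditor at step $h$ can report such a $v$ for $Z_{h-1}$, at price at most $2^{h-1}k_j$. Lemma 1 gives
$$\mathbb E\,\Gamma(u^h|_{Z_{h-1}},Z_{h-1})\le\beta_{h-1}+(2^hc+2^{h-1}k_j)/B.$$
The value of $\Gamma$ on a list is at most the sum of its values on the two halves, and $Z_{h-1}$ is a uniformly random half. Therefore
$$\beta_h\le2\beta_{h-1}+2^h(2c+k_j)/B.$$
Iterating,
$$\beta_{J-j}\le2^{J-j}\big(\beta_0+J(2c+k_j)/B\big)\le C\ell^2n/B.$$

If some $|e_j(i)|$ exceeds $3r_j$, then $\Gamma(u^{J-j},Z_{J-j})\ge1-1/B\ge1/2$. So this happens with probability at most $2\beta_{J-j}$. Summing over $j$, the event
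$$\mathcal E=\{|e_j(i)|\le3r_j\text{ for all }j\le J\text{ and }i\le n_j\}$$
fails with probability at most $C\ell^3n/B$. By the choice of $B$, this is at most $\delta/2$.

**Step 3: the score.** Let $P_j$ denote the average over $i\le n_j$. Rearranging the definition of $S$ gives
$$S(f)=P_0[\phi_fp]+\sum_{j<J}(P_j-P_{j+1})[\phi_fe_j]+P_J[\phi_fe_J].\tag{4}$$
Condition on $\omega$ and $\mathcal F$.

For the first term we use the standard uniform convergence bound [19]. For $[-1,1]$-valued functions with at most $\Pi$ restrictions to any $n$ points, the largest deviation of an empirical mean exceeds $2\sqrt{2\ln(2\Pi)/n}+t$ with probability at most $e^{-nt^2/2}$. By (1), except with probability $\delta/4$, the first term is within $C\sqrt{\ln(\Pi/\delta)/n}$ of $\mathrm{acc}(f)$ for all $f\in\mathcal F$.

For the summand with index $j<J$, condition also on the shuffled list of chain $j$ and the report of its last producer. That producer does not see the permutation. So the positions of $z_1,\dots,z_{n_{j+1}}$ form a uniformly random subset of half the list.

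If all $|e_j(i)|\le3r_j$, Hoeffding's inequality for sampling without replacement [18] gives, for each $f$,
$$\mathbb P\big(|(P_j-P_{j+1})[\phi_fe_j]|>t\big)\le2\exp\Big(-\frac{2n_{j+1}t^2}{(6r_j)^2}\Big)=2e^{-nt^2/36}.$$
Take $t=6\sqrt{\ln(8J\Pi/\delta)/n}$, and apply a union bound over the restrictions of $\mathcal F$ and over $j$. The probability that $\mathcal E$ holds and some summand exceeds $t$ in absolute value is at most $\delta/4$.

On $\mathcal E$, the last term of (4) is at most $3/\sqrt n$ in absolute value. Adding the three bounds proves the accuracy claim.

The chains add $O(J^2)$ audits to those of Theorem 1, which gives the stated budget and number of agents. ∎

### Proof for Theorem 3

**Accuracy.** The payments in Algorithm 2 do not depend on the learners. So in any equilibrium of the contest, its agents play an equilibrium of Algorithm 2.

Apply Theorem 2 to the $k$ submissions together with $f_A$. Except with probability $\delta/3$, all their scores are within $\varepsilon/2$ of their accuracies. On this event, $\mathrm{acc}(f_A)>\mathrm{acc}(\hat f)+\varepsilon$ implies $S(f_A)>S(\hat f)$.

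Some learner wins with probability at most $1/k\le\delta/3$, so his utility is at most $m$. If he ran $A$ instead, he would win whenever $S(f_A)$ exceeded the scores of all $k$ equilibrium submissions. This deviation is not profitable, so
$$\frac{3m}\delta\,\mathbb P\big(S(f_A)>S(\hat f)\big)-m\le m.$$
Thus $\mathbb P(S(f_A)>S(\hat f))\le2\delta/3$, and the total failure probability is at most $\delta$. The budget follows from Theorem 2.

**Existence.** Order the agents in groups: the audits in order of construction, then the learners. The tasks of a group depend only on earlier groups, and its utilities do not depend on later ones. It suffices to find an equilibrium of one group with the earlier strategies fixed.

Represent a strategy by its realization plan. This assigns to each input and finite history the product of the probabilities of the agent's own choices along that history. Plans form a compact convex subset of $[0,1]^{\mathbb N}$.

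An agent's expected cost does not depend on the rest of his group. It is a countable sum of nonnegative linear terms in his plan, so it is affine and lower semicontinuous. Restrict him to plans whose expected cost is at most the budget. This set is compact and convex, and every excluded plan is worse than buying nothing.

Prices are positive, so on this set the probability of running more than $s$ experiments is $O(1/s)$ uniformly. Expected payments are therefore uniform limits of polynomials in finitely many coordinates, and hence continuous.

It follows that the best-response correspondence has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [20]. ∎

### Proof for Theorem 4

An agent can simulate another by first drawing a type for him. In the proof of Lemma 1 we now get $C_P\le c$. So part 1 holds with $\kappa c$ in place of $c$, and part 2 is unchanged. To absorb the factor $\kappa$, we use a bounded number of levels.

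Fix an integer $H>4$, and let $K$ be an odd integer of order $B^{1/H}$. We may take $B$ large. Constants in $O(\cdot)$ may depend on $\kappa$ and $H$.

**Two facts about majority.** Let $\Phi(a)$ be the expected majority of $K$ independent signs with means $a_1,\dots,a_K$. Write $\varphi(\alpha)=\Phi(\alpha,\dots,\alpha)$, which is odd in $\alpha$. There are absolute constants $\rho\in(0,1)$ and $C$ such that
$$\varphi(\alpha)\ge\rho\min(1,\sqrt K\alpha)\quad\text{for }\alpha\ge0,\tag{5}$$
$$|\Phi(a)-\varphi(\alpha)|\le C\Big(\sum_i(a_i-\alpha)^2\Big)^{1/2}.\tag{6}$$

The partial derivative $\partial_i\Phi$ is the probability that the other signs tie. Hence
$$\varphi'(\alpha)=K\binom{K-1}{(K-1)/2}2^{1-K}(1-\alpha^2)^{(K-1)/2}.$$
This is nonnegative, and it is at least $\rho\sqrt K$ for $|\alpha|\le K^{-1/2}$. That proves (5).

For (6), we may assume $\sum_i(a_i-\alpha)^2\le1$. Consider any point on the segment from $(\alpha,\dots,\alpha)$ to $a$.

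- If $|\alpha|\le1/2$, all but at most $16$ of the means lie in $[-3/4,3/4]$. Each such sign is a mixture with weight $1/4$ on a fair sign. So a tie has probability at most $C/\sqrt K$.
- If $|\alpha|>1/2$, the mean of the sum of any $K-1$ signs has absolute value at least $(K-1)/2-\sqrt K$. Hoeffding's inequality gives the same bound on a tie.

The gradient thus has norm at most $C$ along the segment, which proves (6).

**The ladder.** Use this $K$ as the width. At levels $t\ge1$, let both $R'$ and $R''$ equal the majority of the previous level. Then $w_t=1$ and $g_{t+1}=\Phi(a_{t,1},\dots,a_{t,K})$.

At stage $j$, let $\tau=r_j/8$, and let $T$ be the least integer with $(\rho\sqrt K)^T\tau\ge1$. Then $T=O(1)$ and $K^T=O(K2^j)$.

A producer can match his reference by simulating the whole previous level. By induction, equilibrium prices at level $t$ are at most $\kappa(\kappa K)^t$. Step 2 of the proof of Lemma 2 then gives
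$$\|a_{t,i}-g_t\|=O\big(\sqrt{K^t/B}\big).$$
Put $\alpha_0=(p-q)/2$ and $\alpha_{t+1}=\varphi(\alpha_t)$. By (6) and induction over the $O(1)$ levels,
$$\max_i\|a_{T,i}-\alpha_T\|=O\big(\sqrt{K^T/B}\big).$$

If $|p-q|\ge r_j/4$, then (5) shows that $\alpha_T$ has the right sign and $|\alpha_T|\ge\rho$. By the inequalities of Markov and Hoeffding, the bad event of the stage has probability at most
$$O(K^T/B)+e^{-\rho^2K/8}=O(K2^j/B).$$
So Theorem 1 holds with error probability $O(K2^j/B)$ and reproduction price $O(K^22^j)$.

**The chains.** At each step, multiply the block length by a power of two $s\le2K$, with $s\ge K$ except at the last step. There are $O(1)$ steps. Let $b_h$ be the block length at step $h$.

The producer can simulate his predecessor on each of the $s$ sub-blocks. This simulation and his equilibrium strategy both have price $O(b_hK^22^j)$. The reference is a uniformly random sub-block, so Step 2 of the proof of Theorem 2 gives
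$$\beta_h\le s\big(\beta_{h-1}+O(b_hK^22^j/B)\big).$$
Dividing by $b_h$ and iterating, each chain fails with probability $O(K^3n/B)$.

Since $\ell=O(K)$, the event $\mathcal E$ fails with probability $O(nB^{4/H-1})$. This is at most $\delta/2$ for some $B=O((n/\delta)^{H/(H-4)})$. Step 3 is unchanged.

There are $O(K\ell)$ audits, so the budget is
$$O(B^{1+2/H})=O\big((n/\delta)^{(H+2)/(H-4)}\big).$$
Taking $H$ large proves the first claim. The proof of Theorem 3 applies as written, and a slightly smaller $\xi$ absorbs the logarithms in $n$. ∎

### Proof for Theorem 5

Write labels as $\pm1$, and let $W$ be the budget. An agent *fakes* a strategy by following it without buying anything. He simulates the outcomes in a state of his own choosing.

For (a)–(c), the state is $\omega\in\{\pm1\}$ and $\mathbb E[Y\mid\omega]=\omega\gamma$. The output is within $\varepsilon$ of optimal only if it predicts $\omega$. The prior is uniform in (a) and (c), and $\mathbb P(\omega=1)=4\delta$ in (b).

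**(a)** Take an equilibrium of the finite game in which purchases are forbidden. The designer's data and the other agents' strategies are independent of $\omega$. An agent who deviates by buying labels could therefore earn the same expected payment by faking, with a state drawn from the prior. So the profile is an equilibrium of the full game. Its output is correct with probability $1/2$.

**The number of labels needed in (b) and (c).** In a successful equilibrium, the error probability is at most $1/4$ in each state. By Pinsker's inequality, the two laws of the full transcript have Kullback–Leibler divergence at least $1/2$ in each direction.

Each label contributes divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Let $M$ be the total number of labels bought. The chain rule gives $N+\mathbb E[M\mid\omega]\ge1/(6\gamma^2)$ in both states. Hence
$$\mathbb EM\ge1/(12\gamma^2).\tag{7}$$

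**(b)** Each agent can fake his equilibrium strategy in state $-1$. This changes his expected payment only when $\omega=1$. So his equilibrium cost is at most $4\delta$ times his expected payment given $\omega=1$. Summing over agents gives $\mathbb EM\le4\delta W$. Now use (7).

**(c)** Let $D$ denote the designer's data and coins, with laws $P_+$ and $P_-$ in the two states. Let $W_i(D)$ be the largest payment agent $i$ can receive given $D$. By peer-insensitivity, all agents can attain these payments at once, so $\sum_iW_i(D)\le W$.

Let $v_i(\omega,D)\in[0,W_i(D)]$ be agent $i$'s conditional expected payment. Faking in a uniformly random state lowers his expected payment by
$$\frac14\int\big(v_i(1,D)-v_i(-1,D)\big)\,d(P_+-P_-)\le\frac14\int W_i\,d|P_+-P_-|.$$
This bounds his equilibrium cost. Summing over agents and applying Pinsker's inequality,
$$\mathbb EM\le\frac W2\,\mathrm{TV}(P_+,P_-)\le\frac W2\,\gamma\sqrt{3N/2}.$$
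Now use (7).

**(d)** Let $\omega$ and $X$ be independent and uniform on $\mathbb F_2^d$, and let $\mathbb E[Y\mid X,\omega]=\gamma(-1)^{\omega\cdot X}$. Write $\pi$ for the prior and $\pi_D$ for the posterior given the designer's data and coins.

One example has likelihood ratio at least $\frac{1-\gamma}{1+\gamma}\ge1-2\gamma$ between any two states. Hence
$$\pi\ge(1-2\gamma N)\,\pi_D,\qquad\max_\omega\pi_D(\omega)\le2^{1-d}.\tag{8}$$

For a distribution $\nu$ on states, let $P_\nu$ be the law of a sequence of examples whose common state is drawn from $\nu$. Put $M_0=\lfloor d/(3\gamma^2)\rfloor\ge d/(4\gamma^2)$.

Let $\nu\in\{\pi,\pi_D\}$. By orthogonality of parities, the $\chi^2$-divergence of the first $M_0$ examples from the uniform distribution is
$$\Big(\sum_\omega\nu(\omega)^2\Big)\big((1+\gamma^2)^{M_0}-1\big)\le2^{1-d}e^{d/3}\le2e^{-d/3}.$$
So on the first $M_0$ examples, $P_\pi$ and $P_{\pi_D}$ are within total variation $\sqrt2e^{-d/6}$ of each other.

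Take an equilibrium of the finite game in which purchases are forbidden. Consider any deviation by one agent, and compare it with its fake, in which the state is drawn from $\pi$.

Condition on $D$ and on the coins used by all the strategies. The deviator's payment and his number of purchases $M$ are now functions of his sequence of examples. That sequence has law $P_{\pi_D}$ in the real deviation and $P_\pi$ in the fake.

Whether he makes a first purchase is already determined. If he does not, the two strategies coincide. Otherwise $M\ge1$ always. In that case, split his payment according to whether $M\le M_0$. Use the total variation bound on the first part and (8) on the second. The real deviation's expected payment exceeds the fake's by at most
$$\sqrt2e^{-d/6}W+2\gamma NW\,P_{\pi_D}(M>M_0).\tag{9}$$

Since $W\le d/(16\gamma^3N)$ and $e^{-d/12}\le\gamma^3$, the first term is at most $\frac{\sqrt2}{16}de^{-d/12}\le\frac12$. Also $2\gamma NW\le M_0/2$. Thus (9) is at most
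$$\tfrac12+\tfrac12M_0\,P_{\pi_D}(M>M_0)\le\mathbb E_{P_{\pi_D}}M,$$
which is the cost of the deviation. So no deviation is better than its fake. The fake buys nothing and is therefore not profitable. The profile is thus an equilibrium of the full game.

In this equilibrium, the output $\hat f$ is independent of $\omega$ given $D$. Its accuracy is
$$\frac12+\frac\gamma2\,\mathbb E_X\big[\hat f(X)(-1)^{\omega\cdot X}\big].$$
To be within $\varepsilon=\gamma/3$ of optimal, this Fourier coefficient must be at least $1/3$. By Parseval's identity, at most nine states satisfy this for any given $\hat f$. By (8), the success probability is at most $18\cdot2^{-d}<1-\delta$. ∎
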